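\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{When Can Kernel-Embedded Data Be Gaussian,\\ and How Many Observations Does It Take to Tell?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel normality test of Kellner and Celisse checks whether embedded data $k(X,\cdot)$ are Gaussian in a reproducing kernel Hilbert space. We ask whether this hypothesis can hold when $X\in\R^d$ and the covariance has infinite rank. It fails for all strictly positive definite kernels and for all H\"older kernels. Nevertheless, for every such covariance and every input law with a locally bounded density and unbounded support, we construct a continuous kernel whose embedded data are \emph{exactly} Gaussian. Its modulus of continuity is optimal on the logarithmic scale for every covariance, and optimal with the exact constant for polynomially decaying eigenvalues. We then determine how long a smooth kernel can pass for a Gaussian one. For $L$-Lipschitz feature maps and eigenvalues of order $j^{-\beta}$, the minimax sample size for rejecting normality is of order $L^{d/2}(\log L)^{d(\beta-1)/4}$. A closest-pair test attains it, whereas the kernel normality test with known parameters needs at least $L^{d-o(1)}$ observations.
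\end{abstract}

\tableofcontents

\section{Introduction}

Several kernel methods model the embedded observation $k(X,\cdot)$ as a Gaussian element of the reproducing kernel Hilbert space (RKHS) of $k$. Examples include classification \cite{BFG} and outlier detection \cite{Roth}. Kellner and Celisse \cite{KC} designed their kernel normality test (KNT) to check this assumption. Yet $k(X,\cdot)$ is often a function of finitely many real variables, while a Gaussian of infinite rank has infinitely many independent coordinates. It is therefore unclear whether the null hypothesis of KNT can be true in this situation. When it is false, it is also unclear how many observations are needed to notice.

The first question concerns space-filling maps. Steinhaus \cite{Steinhaus} related Peano curves to independent continuous functions. Schoenfeld \cite{Schoenfeld} showed that every fully supported probability measure on a Peano space is a continuous image of Lebesgue measure on an interval, without a bound on the modulus of continuity. H\"older measure-preserving curves onto finite-dimensional cubes are studied in \cite{Milne}. Recent parametrizations by subsets of $\R^d$ \cite{BS} give quantitative regularity, but they require targets of finite metric dimension and do not prescribe the image measure. For infinite-dimensional Gaussians, Luschgy and Pag\`es \cite{LP} proved that the error of the best $N$-point quantizer is asymptotically given by the distortion-rate function when the eigenvalues vary regularly. Their codebook is chosen separately for each $N$. A feature map has to provide all resolutions at once, arrange them continuously over $\R^d$, and give every Borel set exactly its Gaussian mass.

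Our first contribution is such a map, in every dimension $d$ and for every covariance of infinite rank, together with a lower bound on the roughness of any such map. Our second contribution is the minimax sample size, up to constants, for distinguishing a Gaussian from data embedded by a Lipschitz feature map. We know of no earlier treatment of either question.

The proofs borrow several ideas. We decompose the Gaussian by successive refinement \cite{EC}. Uniform control of densities through nets is in the spirit of \cite{SS}, their truncation by a barrier comes from multiplicative chaos \cite{Berestycki}, and the greedy selection is the method of conditional expectations \cite{Raghavan}. The lower bound adapts the Brunn--Minkowski proof of the isodiametric inequality. The closest-pair test is a continuous version of collision testing \cite{Paninski}.

Section~\ref{sec.frame} fixes notation and Section~\ref{sec.obs} gives the obstructions to normality. The exactly Gaussian embedding is presented in Section~\ref{sec.exact}, and the results on testing in Section~\ref{sec.test}. The longer proofs are in Appendix~\ref{app}.

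\section{Framework}\label{sec.frame}

Let $X$ have law $P$ on $\R^d$. We consider kernels $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a Borel map into a separable Hilbert space $\Hs$. The correspondence $k(x,\cdot)\mapsto\Phi(x)$ extends to an isometry of the RKHS into $\Hs$. Hence $k(X,\cdot)$ is Gaussian if and only if $\Phi(X)$ is.

\begin{definition}[Modulus of a kernel]
For a ball $K\subset\R^d$ and $\delta>0$, let
\[
\omega_K(\delta)=\sup\{\|\Phi(x)-\Phi(x')\| : x,x'\in K,\ |x-x'|\le\delta\}.
\]
This depends only on $k$, since $\|\Phi(x)-\Phi(x')\|^2=k(x,x)+k(x',x')-2k(x,x')$.
\end{definition}

Unless stated otherwise, $\gamma=\N(0,\Sigma)$, where $\Sigma$ has infinitely many eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ with finite sum. We assume that its eigenvectors form a basis of $\Hs$, and write $y_j$ for the coordinates. Every Gaussian of infinite rank reduces to this case by a translation and a projection, neither of which increases $\omega_K$.

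\begin{definition}[Distortion-rate function, see \cite{LP}]
For $0<\theta\le\lambda_1$, let
\[
\sD(\theta)=\sum_j\min(\lambda_j,\theta),\qquad \sR(\theta)=\frac12\sum_{j:\lambda_j>\theta}\log\frac{\lambda_j}{\theta}.
\]
For $R\ge0$, let $\theta(R)$ solve $\sR(\theta)=R$, and set $D(R)=\sD(\theta(R))$.
\end{definition}

Differentiation gives $D'(R)=-2\theta(R)$. Thus $D$ is decreasing and convex, and
\begin{equation}\label{eq.tangent}
D(R')\ge D(R)-2\theta(R)(R'-R)\qquad(R,R'\ge0).
\end{equation}
The ratio $\sD(\theta)/\theta$ increases to infinity as $\theta\downarrow0$. Consequently $\log D$ is convex and $\log(1/D(R))=o(R)$.

Our constructions use one interpolation device. Let $\varphi(x)=\prod_{i=1}^d\cos(\pi x_i/2)$ on $(-1,1)^d$ and $\varphi=0$ elsewhere, so that $\sum_{v\in\Z^d}\varphi(x-v)^2=1$. The \emph{field} with mesh $h$ and coefficients $\xi_v\in\Hs$ is
\begin{equation}\label{eq.field}
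\Xi(x)=\sum_{v\in\Z^d}\varphi(x/h-v)\,\xi_v .
\end{equation}
The coefficient $\xi_v$ acts only on its \emph{cube} $h(v+(-1,1)^d)$, and each point lies in at most $2^d$ cubes. The Lipschitz constant of $\Xi$ is at most $C_d\sup_v\|\xi_v\|/h$. If the coefficients are independent $\N(0,\Gamma)$, then $\Xi(x)\sim\N(0,\Gamma)$ for every $x$. In that case the cross-covariance of $\Xi(x)$ and $\Xi(x')$ is $\varrho\Gamma$ for some $\varrho\in[0,1]$, and $\varrho=0$ if $|x-x'|_\infty\ge2h$.

\section{Obstructions to normality}\label{sec.obs}

The first obstruction is elementary and holds in any rank. Recall that $k$ is \emph{characteristic} if distinct distributions have distinct mean embeddings.

\begin{proposition}\label{prop.spd}
If $\Phi(X)$ is a nonconstant Gaussian, then $k$ is neither strictly positive definite nor characteristic.
\end{proposition}

\begin{proof}
Let $Z,Z'$ be independent copies of $\Phi(X)$, with mean $m$. The set $\Phi(\R^d)$ is analytic, hence universally measurable, and has full measure for their law. By symmetry, $Z$, $2m-Z$, $Z'$ and $2m-Z'$ are almost surely four distinct points of this set. So there are distinct $x_1,\dots,x_4$ with $\Phi(x_1)+\Phi(x_2)=\Phi(x_3)+\Phi(x_4)$. Their Gram matrix is singular, and the uniform laws on $\{x_1,x_2\}$ and $\{x_3,x_4\}$ have the same embedding.
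\end{proof}

The second obstruction is quantitative. It is proved in Appendix~\ref{app.lower}.

\begin{theorem}[Necessary roughness]\label{thm.lower}
If $\Phi(X)\sim\gamma$, then for every ball $K$ with $P(K)>0$,
\[
\omega_K(\delta)^2\ge(4-o(1))\,D\big(d\log(1/\delta)\big)\qquad(\delta\to0).
\]
\end{theorem}

Since $\log(1/D(R))=o(R)$, the right-hand side decays more slowly than any power of $\delta$. No locally H\"older kernel can therefore produce a Gaussian of infinite rank, whatever the law of $X$.

\section{An exactly Gaussian embedding}\label{sec.exact}

Continuity, on the other hand, is no obstruction.

\begin{theorem}[Exact normality]\label{thm.main}
Assume that $P$ has a locally bounded density and unbounded support. For every $\Sigma$ as in Section~\ref{sec.frame}, there is a continuous map $\Phi:\R^d\to\Hs$ such that $\Phi(X)\sim\N(0,\Sigma)$ and, for every ball $K$,
\[
\omega_K(\delta)^2\le(4+o(1))\,D\big((1-o(1))\,d\log(1/\delta)\big)\qquad(\delta\to0).
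\]
\end{theorem}

Unbounded support is necessary, because a continuous map is bounded on compact sets. The resulting kernel has the expansion $k(x,x')=\sum_j\lambda_je_j(x)e_j(x')$, where the $e_j$ are continuous and $e_1(X),e_2(X),\dots$ are independent standard normal variables.

\begin{corollary}[Optimality]\label{cor}
Let $P(K)>0$. The map of Theorem~\ref{thm.main} satisfies $\log\omega_K(\delta)\sim\frac12\log D(d\log(1/\delta))$. If $\lambda_j\sim cj^{-\beta}$ with $\beta>1$, it satisfies
\[
\omega_K(\delta)^2\sim\frac{4c\beta}{\beta-1}\left(\frac{\beta}{2d\log(1/\delta)}\right)^{\beta-1},
\]
and no map sending $P$ to $\gamma$ achieves a smaller constant.
\end{corollary}

\begin{proof}
By convexity, $\log D((1-a)R)\le(1-a)\log D(R)+a\log D(0)$ for $a\in[0,1]$. Together with Theorems~\ref{thm.lower} and~\ref{thm.main}, this gives the first claim. In the polynomial case, let $J$ count the eigenvalues above $\theta$. Then $\sR(\theta)\sim\beta J/2$ and $\sD(\theta)\sim\frac{c\beta}{\beta-1}J^{1-\beta}$. Hence $D(R)\sim\frac{c\beta}{\beta-1}(\beta/(2R))^{\beta-1}$, and the two theorems match.
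\end{proof}

For example, a continuous curve $\R\to L^2[0,1]$ turns one standard normal variable into a Brownian motion, with local modulus $(2\sqrt2/\pi+o(1))(\log(1/\delta))^{-1/2}$. No curve does better.

The proof of Theorem~\ref{thm.main} is in Appendix~\ref{app.main}. We split $\gamma$ into small independent increments and realize them by fields \eqref{eq.field} on finer and finer grids. Nearly orthogonal coefficients control the modulus. A greedy choice among them keeps the law of $\Phi$ on a bounded region below a continuous density with respect to $\gamma$. The unused Gaussian mass is then assigned to the next spherical shell of $\R^d$, and so on. In the end the law of $\Phi(X)$ is at most $\gamma$ on every Borel set, which forces equality.

\section{Testing against smooth kernels}\label{sec.test}

\subsection{The minimax sample size}

Let $\mathcal F_L$ be the set of $L$-Lipschitz maps $\R^d\to\Hs$. For instance, the feature map of $\exp(-\sigma|x-x'|^2)$ is $\sqrt{2\sigma}$-Lipschitz. Given independent copies $Y_1,\dots,Y_n$ of $Y$, consider
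\[
\mathbf H_0:\ Y\sim\gamma\qquad\text{against}\qquad\mathbf H_1:\ Y=\Phi(X)\text{ for some }\Phi\in\mathcal F_L .
\]
These hypotheses are disjoint by Theorem~\ref{thm.lower}, and we impose no further separation. The \emph{risk} of a test is its Type-I error plus the supremum of its Type-II error over $\mathcal F_L$.

The \emph{closest-pair test} rejects $\mathbf H_0$ when
\begin{equation}\label{eq.cp}
\min_{i<i'}\|Y_i-Y_{i'}\|^2\le2e^{-3}J\lambda_J,\qquad J=\lceil2d\log L\rceil .
\end{equation}
It uses the data only through their Gram matrix.

\begin{theorem}[Minimax sample size]\label{thm.test}
Assume that $P$ has a bounded density and that $\lambda_j\asymp j^{-\beta}$ with $\beta>1$. Set
\[
n_L=L^{d/2}(\log L)^{d(\beta-1)/4}.
\]
For every $\eta\in(0,1)$ there are $c_*,c^*>0$ such that, for all large $L$:
\begin{enumerate}
\item[(i)] the closest-pair test on $\lceil c^*n_L\rceil$ observations has risk at most $\eta$;
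\item[(ii)] every test on at most $c_*n_L$ observations has risk at least $1-\eta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.test}. Note that $n_L^2\asymp(L/\sqrt{D(d\log L)})^d$. Up to constants, this is the number of cells of size $\delta$ in a unit cube at the scale where the Lipschitz bound $L\delta$ falls below the modulus required by Theorem~\ref{thm.lower}. Normality is refuted once two inputs share such a cell.

\subsection{Comparison with the kernel normality test}

Let $\bar k(y,y')=\exp(-\sigma\|y-y'\|^2)$ with $\sigma>0$ fixed, and let $\bar\mu_Q=\int\bar k(y,\cdot)\,Q(dy)$. With known parameters, KNT \cite{KC} rejects when
\[
n\hat\Delta^2=n\Big\|\frac1n\sum_{i=1}^n\bar k(Y_i,\cdot)-\bar\mu_\gamma\Big\|_{H(\bar k)}^2
\]
exceeds its null quantile of order $1-\alpha$. We take this quantile to be exact.

\begin{proposition}\label{prop.knt}
Assume that $P$ has a bounded density. There are maps $\Phi_L\in\mathcal F_L$ such that the power of this test against $\Phi_L(X)$ tends to $\alpha$ whenever $n,L\to\infty$ with $n=o((L/\log L)^d)$.
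\end{proposition}

In the setting of Theorem~\ref{thm.test}, KNT thus needs at least the square of the optimal sample size, up to logarithms. The proof is in Appendix~\ref{app.knt}.

\section{Conclusion}

Every Gaussian model of infinite rank is exactly true for some continuous kernel on $\R^d$. Such a kernel is necessarily rough and has singular Gram matrices. For a Lipschitz feature map the model is false, and with polynomial eigenvalues the closest pair detects this at the optimal rate.

Three points remain open. Our bounds identify the constant $4$ only when $D((1-o(1))R)\sim D(R)$; for exponentially decaying eigenvalues they match only on the logarithmic scale. Proposition~\ref{prop.knt} is only a lower bound on the sample size of KNT. Finally, that proposition does not cover the version of KNT with estimated parameters.

\appendix

\section{Proofs}\label{app}

We use two standard facts. First, a Gaussian measure $\mu$ satisfies $\mu(\frac12A+\frac12A')^2\ge\mu(A)\mu(A')$ for compact sets $A,A'$ \cite{Borell}. Second, Gaussian concentration and the Poincar\'e inequality \cite{BLM} give, for $\xi\sim\N(0,\Gamma)$ and $u\ge0$,
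\begin{equation}\label{eq.conc}
\Prb\Big(\big|\|\xi\|-\sqrt{\Tr\Gamma}\big|>(1+u)\|\Gamma\|^{1/2}\Big)\le2e^{-u^2/2}.
\end{equation}
Here $\|\Gamma\|$ is the operator norm. The constant $C$ may change from line to line.

\subsection{Proof of Theorem~\ref{thm.lower}}\label{app.lower}

Let $p=P(K)$ and $\omega=\omega_K(\delta)$, which we may assume finite. For $\delta\le1$, cover $K$ by $N\le C_K\delta^{-d}$ subsets of diameter at most $\delta$. The closures of their images have diameter at most $\omega$, and their union has $\gamma$-measure at least $p$. Put $R=\log(2N/p)$ and $\theta=\theta(R)$.

Let $\gamma_\theta$ be the centered Gaussian with coordinate variances $\min(\lambda_j,\theta)$, and let $\mu(dy)=e^{\|y\|^2/(2\theta)}\gamma_\theta(dy)$. For $s<1$, the measure $e^{s\|y\|^2/(2\theta)}\gamma_\theta(dy)$ is a multiple of a centered Gaussian. Letting $s\uparrow1$ gives $\mu(A)\le\mu(\frac12A-\frac12A)$ for compact $A$. If $A$ has diameter at most $\omega$, then $\frac12A-\frac12A$ lies in the centered ball of radius $\omega/2$. Hence
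\[
\mu(A)\le e^{\omega^2/(8\theta)},
\]
and this extends to closed $A$ by inner regularity.

A direct computation gives
\[
\frac{d\gamma}{d\mu}(y)=\exp\Big(-R-\frac{V(y)}{2\theta}\Big),\qquad V(y)=\sum_j\min(1,\theta/\lambda_j)\,y_j^2 .
\]
Under $\gamma$, the variable $V$ has mean $D(R)$ and variance at most $2\theta D(R)$. With $u=2\sqrt{\theta D(R)/p}$, Chebyshev's inequality gives $\gamma(V<D(R)-u)\le p/2$. Summing over the $N$ sets,
\[
\frac p2\le N\exp\Big(-R-\frac{D(R)-u}{2\theta}+\frac{\omega^2}{8\theta}\Big).
\]
By the choice of $R$, this says that $\omega^2\ge4(D(R)-u)$. As $\delta\to0$ we have $\theta=o(D(R))$, so $u=o(D(R))$. Finally $R\le d\log(1/\delta)+O(1)$, and \eqref{eq.tangent} gives $D(R)\ge(1-o(1))D(d\log(1/\delta))$. \qed

\subsection{Proof of Theorem~\ref{thm.main}}\label{app.main}

By scaling, assume $\Tr\Sigma=1$. For integer \emph{levels} $t$, set
\[
a_t=\log(t+3),\qquad \theta_0=1,\qquad\theta_t=\theta_{t-1}e^{-1/a_t},\qquad\eps_t=(t+1)^{-2}.
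\]
Let $J_0=0$ and $J_t=\#\{j:\lambda_j>\theta_{t-1}\}$, so that $J_1=0$. Let $\Pi_t$ be the projection onto the span $\Hs_t$ of the first $J_t$ basis vectors, and let $\Pi_\infty=I$. Define
\[
\Sigma_t=\theta_t\Pi_t+\Sigma(I-\Pi_t),\qquad\Gamma_t=\Sigma_{t-1}-\Sigma_t,\qquad R_t=\frac12\sum_{j\le J_t}\log\frac{\lambda_j}{\theta_t},
\]
and $\Sigma_\infty=0$. The operator $\Gamma_t$ is nonnegative, has range in $\Hs_t$, and satisfies $\|\Gamma_t\|\le9\theta_t$. We also have $\Tr\Sigma_t\le\sD(\theta_{t-1})$ and $R_t\le\sR(\theta_t)$ for large $t$. Since $J_t\to\infty$,
\begin{equation}\label{eq.growth}
t/a_t\le\log(1/\theta_t)=o(R_t).
\end{equation}
In particular, every power of $a_t$ is $o(\sqrt{R_t})$.

For $z\in\Hs_t$, the law $\N(z,\Sigma_t)$ has density
\[
p_t(z,y)=\exp\Big(R_t+\frac12\|\Sigma^{-1/2}\Pi_ty\|^2-\frac{\|\Pi_ty-z\|^2}{2\theta_t}\Big)
\]
with respect to $\gamma$. Gaussian convolution gives, for all $z\in\Hs_{t-1}$ and all $y$,
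\begin{equation}\label{eq.mart}
\E\,p_t(z+\xi,y)=p_{t-1}(z,y),\qquad\xi\sim\N(0,\Gamma_t).
\end{equation}

\paragraph{1. Admissible coefficients.}
Level $t\ge1$ carries a field $\Xi_t$ of the form \eqref{eq.field}, with coefficients $\xi_{t,v}\in\Hs_t$ and mesh $h_t$. The meshes are nonincreasing. We order the coefficients by level, and within a level by a fixed enumeration of $\Z^d$.

Put $u_t=Aa_t$, for a constant $A$. We call $\xi=\xi_{t,v}$ \emph{admissible} if, for every $\Pi=\Pi_b-\Pi_{b'}$ with $0\le b'\le b\le t$,
\begin{equation}\label{eq.adm}
\big|\|\Pi\xi\|-\sqrt{\Tr\Pi\Gamma_t}\big|\le u_t\sqrt{\theta_t},\qquad|\langle\Pi\xi,\xi'\rangle|\le u_t\sqrt{\theta_t}\,\|\Pi\xi'\|,
\end{equation}
where $\xi'$ ranges over the earlier coefficients whose cubes meet that of $\xi$. There are at most $4^dt$ such coefficients. If $\xi\sim\N(0,\Gamma_t)$, then \eqref{eq.conc} and the Gaussian tail bound show that each condition fails with probability at most $2e^{-(u_t-3)^2/18}$. We can therefore fix $A=A(d)$ so that, whatever the earlier coefficients,
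\begin{equation}\label{eq.likely}
\Prb(\xi\text{ is admissible})\ge1-\eps_t .
\end{equation}

Lemma~\ref{lem.info} provides a nondecreasing sequence $B_t$, independent of the meshes, with $R_t\le\log B_t=R_t+o(R_t+J_t)$. We take
\[
G_t=(t+1)^4(1+J_t)(t+\log B_t),\qquad h_t=(B_tG_t)^{-1/d}.
\]
Then
\begin{equation}\label{eq.mesh}
d\log(1/h_t)=R_t+o(R_t+J_t).
\end{equation}

\paragraph{2. Form of the construction.}
Choose radii $0=r_0<r_1<\cdots$ such that the shell $A_i=\{r_{i-1}\le|x|\le r_i\}$ has mass $P(A_i)=2^{-i}$. Since the support is unbounded, $r_i\to\infty$. Let $\pi_i$ bound the density of $P$ on $A_i$.

The levels are chosen one after another, always with admissible coefficients. After level $m_i$, where $m_1<m_2<\cdots$, we \emph{open} the shell $A_i$. This means that we fix a Lipschitz map $z_i:A_i\to\Hs_{m_i}$ and numbers $\eta_i\in(0,1)$ and $\kappa_i\ge1$.

Let $S(x)=\varsigma(|x|)x/|x|$, where $\varsigma$ is continuous, vanishes at $0$, and has slope $\kappa_i$ on $[r_{i-1},r_i]$. The map $S$ is injective and locally Lipschitz, and its Jacobian is at least $\kappa_i$ almost everywhere on $A_i$. Hence every cube $U$ of level $t$ satisfies
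\begin{equation}\label{eq.cube}
P(A_i\cap S^{-1}U)\le\pi_i(2h_t)^d/\kappa_i .
\end{equation}
For $x\in A_i$ and $t\ge m_i$, set
\[
\Phi_t(x)=z_i(x)+\sum_{m_i<s\le t}\Xi_s(Sx).
\]
For $i\ge2$, we require $z_i$ to agree on $\{|x|=r_{i-1}\}$ with the map $\Phi_{m_i}$ already defined on $A_{i-1}$. Then $\Phi_t$ is Lipschitz on $\{|x|\le r_i\}$ for $t\ge m_i$. By Lemma~\ref{lem.orth}, $\Phi_t$ converges locally uniformly to a continuous map $\Phi$.

Let $M_i,\Lambda_i\ge1$ be the constants of Lemma~\ref{lem.info} for the starting level $m_i$ and the bound $\sup\|z_i\|$. They do not depend on $\kappa_i$. For $x\in A_i$ and $t\ge m_i$, define
\begin{gather*}
w_t(x,y)=\min\Big\{1,\ \min_{m_i\le\ell\le t}\frac{\Lambda_iB_\ell}{p_\ell(\Phi_\ell(x),y)}\Big\},\qquad q_t(x,y)=w_t(x,y)\,p_t(\Phi_t(x),y),\\
f^i_t(y)=\int_{A_i}q_t(x,y)\,P(dx).
\end{gather*}
Then $0\le q_t\le\Lambda_iB_t$, and $f_t^i$ is a continuous function of $\Pi_ty$ with $\int f_t^i\,d\gamma\le2^{-i}$.

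\paragraph{3. Choose one level.}
We claim that if each $\kappa_i$ is large enough in terms of $d,i,\pi_i,M_i,\Lambda_i,\eta_i$, then every level $t$ has admissible coefficients such that
\begin{equation}\label{eq.step}
(1-\eps_t)^{2^{d+1}}f^i_t(y)\le f^i_{t-1}(y)+3\eta_i\eps_t
\end{equation}
for all $y\in\Hs$ and all $i$ with $m_i<t$. Write $\eps=\eps_t$. Below, $C_i$ depends only on the listed quantities.

We first reduce to finitely many $y$. It suffices to take $y\in\Hs_t$. For admissible coefficients we have $\|\Phi_\ell\|\le M_i$ on $A_i$. Using $\lambda_j>\theta_{t-1}$ for $j\le J_t$ and $1-e^{-1/a_t}\ge1/(2a_t)$, we get
\[
\log p_t(\Phi_t(x),y)\le R_t+\frac{2M_i\|y\|-\|y\|^2/(2a_t)}{2\theta_t}.
\]
This is at most $R_t-\|y\|$ when $\|y\|\ge8M_ia_t$. So \eqref{eq.step} holds automatically outside the ball of radius
\[
r=8M_ia_t+R_t+\log\frac1{\eta_i\eps}.
\]
On that ball, each $\log p_\ell(\Phi_\ell(x),\cdot)$ with $m_i\le\ell\le t$ is $2r/\theta_t$-Lipschitz. Hence $f^i_t$ and $f^i_{t-1}$ are $4\Lambda_iB_tr/\theta_t$-Lipschitz there. Take a net $\mathcal Y_i$ of the ball with radius $\eta_i\eps\theta_t/(4\Lambda_iB_tr)$. Since $\theta_t\ge e^{-t}$ and $R_t\le\log B_t$, the volume bound allows
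\[
\log|\mathcal Y_i|\le C_iJ_t(t+\log B_t).
\]
It now suffices to prove \eqref{eq.step} on $\mathcal Y_i$ with $\eta_i\eps$ in place of $3\eta_i\eps$.

Let $U_1,U_2,\dots$ be the cubes of level $t$ in their order, and let $N_n(x)=\#\{j\le n:Sx\in U_j\}\le2^d$. Let $\E_n$ denote expectation with the first $n$ coefficients of level $t$ fixed and the others independent $\N(0,\Gamma_t)$. Put
\[
W^i_n(y)=\int_{A_i}(1-\eps)^{2N_n(x)}\,\E_nq_t(x,y)\,P(dx).
\]
Since $w_t\le w_{t-1}$, identity \eqref{eq.mart} gives $W^i_0\le f^i_{t-1}$.

Suppose that $n-1$ coefficients are fixed. As a function of the next coefficient $\xi$, let
\[
Z=\int_{A_i\cap S^{-1}U_n}(1-\eps)^{2N_{n-1}(x)}\,\E_nq_t(x,y)\,P(dx).
\]
Only points of $S^{-1}U_n$ are affected by $\xi$. Therefore
\[
W^i_n(y)-W^i_{n-1}(y)=(1-\eps)^2Z-\E Z,
\]
where the expectation is over $\xi\sim\N(0,\Gamma_t)$. By \eqref{eq.cube},
\[
0\le Z\le b_i:=\frac{2^d\Lambda_i\pi_i}{\kappa_iG_t}.
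\]
Let $\E'$ denote expectation conditional on $\xi$ being admissible. By \eqref{eq.likely}, $(1-\eps)\E'Z\le\E Z$. Set $\tau_i=\eps/b_i$. Since $e^u\le1+u/(1-\eps)$ for $0\le u\le\eps$,
\[
\E'e^{\tau_i(1-\eps)^2Z}\le1+\tau_i(1-\eps)\E'Z\le e^{\tau_i\E Z}.
\]
It follows that the potential
\[
\Psi_n=\sum_{i:m_i<t}\frac{2^{-i}}{|\mathcal Y_i|}\sum_{y\in\mathcal Y_i}\exp\big(\tau_i(W^i_n(y)-W^i_0(y))\big)
\]
satisfies $\E'\Psi_n\le\Psi_{n-1}$. We choose an admissible $\xi$ with $\Psi_n\le\Psi_{n-1}$, so that $\Psi_n\le1$ for all $n$.

Only finitely many cubes meet the images of the open shells. Once they have all been treated, $W^i_n\ge(1-\eps)^{2^{d+1}}f^i_t$. Moreover, $\Psi_n\le1$ gives, for $y\in\mathcal Y_i$,
\[
W^i_n(y)-W^i_0(y)\le\frac{b_i}{\eps}\log(2^i|\mathcal Y_i|)\le\frac{C_i\eps}{\kappa_i},
\]
by the definition of $G_t$. The claim follows if $\kappa_i\ge C_i/\eta_i$.

\paragraph{4. Open the shells.}
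Let $c_t=\prod_{s>t}(1-\eps_s)^{-2^{d+1}}$, which decreases to $1$. For $t\ge m_i$, put
\[
F^i_t=c_tf^i_t+3\eta_i\sum_{s>t}c_{s-1}\eps_s .
\]
By \eqref{eq.step}, $F^i_t$ is pointwise nonincreasing in $t$. Also $F^i_t\ge f^i_t$ and $\int F^i_t\,d\gamma\le2^{-i}+o(1)$ as $t\to\infty$. We open the shells so that
\begin{equation}\label{eq.inv}
\sup_y\sum_{j\le i}F^j_{m_i}(y)<1\qquad\text{for every }i.
\end{equation}

Suppose that the first $i-1$ shells are open. Run Step~3 up to a large level $t_0$, and let $\rho=1-\sum_{j<i}F^j_{t_0}$. This is a continuous function of $\Pi_{t_0}y$, with $\rho\le1$ and $\inf\rho>0$. Since $1-\sum_{j<i}2^{-j}=2P(A_i)$, we can take $t_0$ so large that $\int\rho\,d\gamma>\frac32P(A_i)$.

Choose $m_i>t_0$ large enough for Lemma~\ref{lem.seed} to apply and for $c_{m_i}\le1.1$. Run Step~3 up to level $m_i$. The boundary values of $z_i$ are now known, and Lemma~\ref{lem.seed} extends them so that $f^i_{m_i}\le0.8\rho$. This fixes $M_i$ and $\Lambda_i$. Next choose $\eta_i$ so small that $F^i_{m_i}\le0.9\rho$. Finally choose $\kappa_i$ as Step~3 requires. Then $\sum_{j\le i}F^j_{m_i}\le1-0.1\rho$, which proves \eqref{eq.inv}.

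\paragraph{5. Identify the law.}
Fix $x\in A_j$ and $t\ge m_j$. Keep the levels up to $t$, and replace the coefficients of each level $s>t$ by independent $\N(0,\Gamma_s)$ vectors. The resulting series at $x$ has a sum $Y_t\sim\N(\Phi_t(x),\Sigma_t)$.

By \eqref{eq.likely}, with probability at least $1-2^d\sum_{s>t}\eps_s$, all coefficients whose cubes contain $Sx$ are admissible. On that event Lemma~\ref{lem.info} gives $w_t(x,Y_t)=1$. Moreover $Y_t\to\Phi(x)$ in probability. So for every bounded continuous $g\ge0$,
\[
\int g(y)\,q_t(x,y)\,\gamma(dy)=\E\big[g(Y_t)\,w_t(x,Y_t)\big]\longrightarrow g(\Phi(x)).
\]
Dominated convergence then yields, for $j\le i$,
\[
\int_{A_j}g(\Phi)\,dP=\lim_{t\to\infty}\int gf^j_t\,d\gamma\le\int gF^j_{m_i}\,d\gamma .
\]
Sum over $j\le i$, use \eqref{eq.inv}, and let $i\to\infty$. We obtain $\E g(\Phi(X))\le\int g\,d\gamma$. Applying this to $\sup g-g$ gives the reverse inequality. Hence $\Phi(X)\sim\gamma$.

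\paragraph{6. Bound the modulus.}
Let $K\subset\{|x|\le r_i\}$. By \eqref{eq.adm} the coefficients are uniformly bounded. So for $\ell\ge m_i$, the map $\Phi_\ell$ is $C_K\ell/h_\ell$-Lipschitz on $K$. Given a small $\delta$, choose $\ell$ such that
\[
h_{\ell+1}\theta_{\ell+1}<\delta\le h_\ell\theta_\ell .
\]
Over a distance $\delta$, the map $\Phi_\ell$ varies by at most $C_K\ell\theta_\ell=o(\sqrt{\theta_\ell})$. Lemma~\ref{lem.orth} with $\Pi=I$ bounds $\|\Phi-\Phi_\ell\|$ at both endpoints. This gives
\begin{equation}\label{eq.mod}
\omega_K(\delta)^2\le(4+o(1))\big(\sD(\theta_{\ell-1})+Ca_\ell^7\theta_\ell\big).
\end{equation}
By \eqref{eq.growth} and \eqref{eq.mesh}, there are positive numbers $\zeta_\ell\to0$ such that
\[
d\log(1/\delta)\le(1+\zeta_\ell)(R_{\ell+1}+\zeta_\ell J_{\ell+1}).
\]
Put $\theta'=\theta_{\ell+1}e^{-2\zeta_\ell}$ and $R'=\sR(\theta')$. Then
\[
R'\ge R_{\ell+1}+\zeta_\ell J_{\ell+1}\ge(1-o(1))\,d\log(1/\delta).
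\]
Since $\theta_{\ell-1}/\theta'\to1$ and $\sD(\theta)/\theta$ is nonincreasing, $\sD(\theta_{\ell-1})\le(1+o(1))D(R')$. Thus \eqref{eq.mod} and \eqref{eq.tangent} give
\[
\omega_K(\delta)^2\le(4+o(1))\big(D(R')+2\theta'a_\ell^8\big)\le(4+o(1))\,D(R'-a_\ell^8).
\]
As $a_\ell^8=o(R')$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm.test}}\label{app.test}

Put $s_L=(\log L)^{-(\beta-1)/2}$, so that $n_L=(L/s_L)^{d/2}$. Here $C$ may depend on $d$, $P$ and $\Sigma$.

\paragraph{1. Upper bound.}
Let $n=\lceil c^*n_L\rceil$, and let $J$ be as in \eqref{eq.cp}. Under $\mathbf H_0$, the variable $\|Y_1-Y_2\|^2$ is at least $2\lambda_J$ times a $\chi^2_J$ variable. Chernoff's bound gives $\Prb(\chi^2_J\le uJ)\le(ue^{1-u})^{J/2}$ for $u<1$. With $u=e^{-3}$, the Type-I error is at most $n^2e^{-J}\le n^2L^{-2d}=o(1)$.

The threshold in \eqref{eq.cp} is of order $s_L^2$. Fix a cube of $P$-mass at least $1/2$. It can be split into $N\le Cn_L^2$ cells so small that two inputs in one cell force rejection, for every $\Phi\in\mathcal F_L$. With probability $1-o(1)$, the cube receives $n'\ge n/4$ inputs. By Maclaurin's inequality, the probability that they occupy distinct cells is largest when the cells are equally likely. It is therefore at most $\exp(-n'(n'-1)/(2N))$. This is below $\eta/2$ when $c^*$ is large, which proves (i).

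\paragraph{2. A prior on $\mathcal F_L$.}
For (ii) we may take $n=\lfloor c_*n_L\rfloor$. Now let $J=\lceil\kappa\log L\rceil$ and $\theta=\lambda_J$. Since
\[
\prod_{j\le J}\frac{\lambda_j}{\theta}\le C^J\Big(\frac{J^J}{J!}\Big)^\beta\le e^{CJ},
\]
we can fix $\kappa>0$ so that this product is at most $L^{d/4}$ for large $L$. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma''$ has eigenvalues $\min(\lambda_j,\theta)$. Both $\Tr\Sigma''$ and $\theta\log L$ are at most $Cs_L^2$.

Let $\Xi'$ and $\Xi''$ be independent fields \eqref{eq.field} with independent coefficients of laws $\N(0,\Sigma')$ and $\N(0,\Sigma'')$. Their meshes are $h'=L^{-9/10}$ and $h''=C_2s_L/L$. Set to zero every coefficient of $\Xi'$ with norm above $\log L$, and every coefficient of $\Xi''$ with norm above $C_1s_L$. By \eqref{eq.conc}, if $C_1$ and $L$ are large, each coefficient is changed with probability at most $L^{-d}$. If $C_2$ is then large enough, the sum $\Phi$ of the truncated fields always belongs to $\mathcal F_L$.

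It suffices to show that the law of $(\Phi(X_i))_{i\le n}$, averaged over this prior, is within $\eta$ of $\gamma^{\otimes n}$ in total variation.

\paragraph{3. Remove the dependence.}
Undoing the truncation costs at most $2^{d+1}nL^{-d}=o(1)$ in total variation. The values $\Xi''(X_i)$ are independent given the inputs, unless two inputs are within $2h''$ in sup norm. Replacing them by independent $\N(0,\Sigma'')$ vectors therefore costs at most $Cn^2(h'')^d\le Cc_*^2$.

Call $i$ and $i'$ \emph{neighbours} if $|X_i-X_{i'}|_\infty<2h'$. The expected number of neighbouring pairs is at most $Cn^2(h')^d=L^{d/10+o(1)}$. The probability that some index has two neighbours is at most $Cn^3(h')^{2d}=o(1)$. So with probability $1-o(1)$, the neighbouring pairs are disjoint and there are at most $L^{d/5}$ of them.

Condition on an unordered input sample with this property. The labels are then uniformly permuted. Given the labels, every observation has law $\gamma$, and the observations are independent except within neighbouring pairs. A pair has cross-covariance $\varrho\Sigma'$ with $\varrho\in[0,1]$. Its coordinate correlations are $\varrho_j=\varrho(1-\theta/\lambda_j)$ for $j\le J$, and zero for $j>J$. Its density $g$ with respect to $\gamma^{\otimes2}$ therefore satisfies
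\[
\int g^2\,d\gamma^{\otimes2}=\prod_{j\le J}(1-\varrho_j^2)^{-1}\le\prod_{j\le J}\frac{\lambda_j}{\theta}\le L^{d/4}.
\]

We replace the pairs by independent pairs, one at a time. Given the labels of all other pairs, the current pair is uniformly placed among $n'\ge n/2$ labels. The likelihood ratio of the laws before and after its replacement is
\[
\binom{n'}2^{-1}\sum_{i<i'}g(Y_i,Y_{i'}),
\]
where the sum runs over those labels. Both marginals of the pair are $\gamma$, so the terms $g(Y_i,Y_{i'})-1$ are orthogonal under the product law. The replacement thus costs at most $CL^{d/8}/n$. All replacements together cost at most $CL^{d/5+d/8}/n=o(1)$.

The total cost is $Cc_*^2+o(1)$, which is below $\eta$ for small $c_*$. \qed

\subsection{Proof of Proposition~\ref{prop.knt}}\label{app.knt}

Let $\Phi$ be a field with mesh $h=C_d\log L/L$ and independent $\N(0,\Sigma)$ coefficients, each set to zero if its norm exceeds $\log L$. Then $\Phi\in\mathcal F_L$. Let $Q$ be the law of $\Phi(X)$ given $\Phi$.

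For large $L$, each $\Phi(x)$ has a law within $2^dL^{-d}$ of $\gamma$ in total variation. Also $\Phi(x)$ and $\Phi(x')$ are independent if $|x-x'|_\infty\ge2h$. Hence every measurable function $g$ with values in the unit ball of a separable Hilbert space satisfies
\[
\E\Big\|\int g\,dQ-\int g\,d\gamma\Big\|^2\le Ch^d .
\]
Apply this to $y\mapsto\bar k(y,\cdot)$ and to a countable convergence-determining family of continuous functions bounded by $1$. Add the resulting bounds with summable positive weights. For each $L$, some realization $\Phi_L$ does no worse than the expectation. The corresponding laws $Q_L$ converge weakly to $\gamma$, and
\[
n\|\bar\mu_{Q_L}-\bar\mu_\gamma\|^2\le Cnh^d\to0 .
\]

By Skorokhod's representation theorem, we can couple $Y\sim Q_L$ and $Z\sim\gamma$ so that $\E\|\bar k(Y,\cdot)-\bar k(Z,\cdot)\|^2\to0$. For independent copies of this pair,
\[
\E\Big\|\frac1{\sqrt n}\sum_{i=1}^n\big(\bar k(Y_i,\cdot)-\bar k(Z_i,\cdot)\big)\Big\|^2\le\E\|\bar k(Y,\cdot)-\bar k(Z,\cdot)\|^2+n\|\bar\mu_{Q_L}-\bar\mu_\gamma\|^2\to0 .
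\]
So $n\hat\Delta^2$ has the same limit law under $Q_L$ as under $\gamma$. By the central limit theorem in Hilbert spaces, this limit is a nonzero weighted sum of $\chi^2_1$ variables. Its distribution function is continuous, so the power tends to $\alpha$. \qed

\subsection{Auxiliary results}

We use the notation of Appendix~\ref{app.main}. The first two lemmas hold for any nonincreasing meshes, and $C$ depends only on $d$. A point $x$ is \emph{regular} if all coefficients whose cubes contain $x$ are admissible. For bounds on finite sums, this is needed only at the levels that occur in the sum.

\begin{lemma}[Near orthogonality]\label{lem.orth}
Let $x$ be regular, let $0\le\ell<t\le\infty$, and let $\Pi=\Pi_b-\Pi_{b'}$ with $0\le b'\le b\le\infty$. Put $T=\Tr\Pi\Sigma_\ell$. Then
\[
\bigg|\Big\|\Pi\sum_{\ell<s\le t}\Xi_s(x)\Big\|^2-\Tr\Pi(\Sigma_\ell-\Sigma_t)\bigg|\le\frac T{a_\ell}+Ca_\ell^7\theta_\ell .
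\]
\end{lemma}

\begin{proof}
Let $\sigma_\ell=\sum_{s>\ell}(s-\ell)u_s\sqrt{\theta_s}$. We have $\theta_{\ell+n}\le\theta_\ell e^{-n/a_{\ell+n}}$. Also $a_{\ell+n}\le2a_\ell$ for $n\le\ell+3$, and $a_{\ell+n}\le\log(2n)$ otherwise. Splitting the sum accordingly gives $\sigma_\ell\le Ca_\ell^3\sqrt{\theta_\ell}$.

Take $t<\infty$ and expand the square. At level $s$ we may apply \eqref{eq.adm} with the projection $\Pi\Pi_s$. The squared weights of each level sum to $1$, and $\Tr\Pi\Gamma_s\le T$. So the sum of the diagonal terms differs from $\Tr\Pi(\Sigma_\ell-\Sigma_t)$ by at most
\[
\sum_{s>\ell}\big(2u_s\sqrt{\theta_sT}+u_s^2\theta_s\big).
\]
Each of the at most $2^d$ terms of level $s$ is paired with at most $2^d(s-\ell)$ earlier terms. Each such inner product has absolute value at most $u_s\sqrt{\theta_s}(\sqrt T+\sigma_\ell)$. The total error is therefore at most
\[
C\sigma_\ell(\sqrt T+\sigma_\ell)\le T/a_\ell+Ca_\ell\sigma_\ell^2 .
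\]
This proves the bound for finite $t$. With $\Pi=I$, it shows that the series is Cauchy uniformly over regular points, so we may let $t\to\infty$.
\end{proof}

\begin{lemma}[Barrier]\label{lem.info}
There is a nondecreasing sequence $B_t$, depending only on $d$ and $\Sigma$, with $R_t\le\log B_t=R_t+o(R_t+J_t)$ and the following property. For all $m\ge1$ and $M_0\ge0$ there are $M,\Lambda\ge1$ such that, if $x$ is regular and $z\in\Hs_m$ has $\|z\|\le M_0$, then $y^{(\ell)}=z+\sum_{m<s\le\ell}\Xi_s(x)$ satisfies
\[
\|y^{(\ell)}\|\le M,\qquad p_\ell(y^{(\ell)},y^{(\infty)})\le\Lambda B_\ell\qquad(m\le\ell<\infty).
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem.orth}. It passes to $y=y^{(\infty)}$, so that $\|\Sigma^{-1/2}\Pi_my\|^2\le M^2/\theta_m$.

Let $\nu_b=J_b-J_{b-1}$. Take $b>m$ with $\nu_b>0$, and put $\Pi=\Pi_b-\Pi_{b-1}$. The eigenvalues in this block lie in $(\theta_{b-1},\theta_{b-2}]$, and $\Pi y=\Pi\sum_{s\ge b}\Xi_s(x)$. Lemma~\ref{lem.orth} at level $b-1$, with $T\le\nu_b\theta_{b-2}$, gives
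\[
\|\Sigma^{-1/2}\Pi y\|^2\le\nu_b+C\nu_b/a_b+Ca_b^7 .
\]
The same lemma with $\Pi=\Pi_\ell$ gives
\[
\|\Pi_\ell y-y^{(\ell)}\|^2/\theta_\ell\ge J_\ell-J_\ell/a_\ell-Ca_\ell^7 .
\]
Let $I_\ell=\#\{b\le\ell:\nu_b>0\}$, and note that $J_\ell/a_\ell\le\sum_{b\le\ell}\nu_b/a_b$. Substituting these estimates into $p_\ell$ proves the second bound, with $\log\Lambda=M^2/(2\theta_m)$ and
\[
\log B_\ell=R_\ell+C\sum_{b\le\ell}\frac{\nu_b}{a_b}+C(1+I_\ell)a_\ell^7 .
\]
This sequence is nondecreasing. The middle term is $o(J_\ell)$, because $a_b\to\infty$ and $J_\ell\to\infty$. An index $j$ in block $b\le\ell$ has $\log(\lambda_j/\theta_\ell)\ge(\ell-b+1)/a_\ell$. Hence $R_\ell\ge I_\ell^2/(4a_\ell)$, and the last term is $o(R_\ell)$ by \eqref{eq.growth}.
\end{proof}

\begin{lemma}[Initial values]\label{lem.seed}
Let $\rho$ be a continuous function of $\Pi_{t_0}y$ with $\inf\rho>0$, $\rho\le1$ and $\int\rho\,d\gamma>\frac32P(A_i)$. For all large $m$, every Lipschitz map from $\{|x|=r_{i-1}\}$ to $\Hs_m$ extends to a Lipschitz map $z:A_i\to\Hs_m$ such that
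\[
\int_{A_i}p_m(z(x),y)\,P(dx)\le0.8\,\rho(y)\qquad\text{for all }y.
\]
For $i=1$ no boundary values are imposed.
\end{lemma}

\begin{proof}
Choose a continuous compactly supported function $\psi$ on $\Hs_{t_0}$, viewed as a function of $\Pi_{t_0}y$, with $0\le\psi\le\frac23\rho$ and $\int\psi\,d\gamma>P(A_i)$. Let $W\sim\N(0,\Sigma-\Sigma_m)$. By Bayes' formula,
\[
\E[\psi(W)\,p_m(W,y)]=\E\,\psi(W^y),
\]
where $W^y\in\Hs_m$ has independent Gaussian coordinates with means $(1-\theta_m/\lambda_j)y_j$ and variances at most $\theta_m$. As $m\to\infty$, the right-hand side converges to $\psi(y)$ uniformly in $y$, because $\psi$ is uniformly continuous with compact support in $\Hs_{t_0}$. Also $\E\psi(W)\to\int\psi\,d\gamma$. So for large $m$, the law of $W$ weighted by $\psi$ is a measure $\mu$ on $\Hs_m$ with mass above $P(A_i)$ and
\[
\int p_m(z,\cdot)\,\mu(dz)\le0.7\rho .
\]

Since $\theta_m<\lambda_j$ for $j\le J_m$, the quadratic part of $\log p_m(z,\cdot)$ is negative definite on $\Hs_m$. Hence $z\mapsto p_m(z,\cdot)$ is continuous into the bounded functions with the supremum norm. Restrict $\mu$ to a large ball, scale it down to mass $P(A_i)$, and discretize it. This gives a finitely supported measure of mass $P(A_i)$ for which the integral is at most $0.75\rho$.

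Divide $A_i$ into concentric shells whose masses are those of the atoms, and let $z$ equal the corresponding atom on each shell. Interpolate radially in thin layers, both between consecutive atoms and from the prescribed boundary values. The resulting map is Lipschitz. Its values lie in a compact set that does not depend on the widths of the layers, and on this set $p_m(z,y)$ is bounded uniformly in $y$. Sufficiently thin layers therefore add at most $0.05\inf\rho$ to the integral.
\end{proof}

\end{document}
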